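# The length threshold in limit theorems for walks on Erdős–Rényi random graphs with large interaction radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of $q$-step walks on distance-dependent Erdős–Rényi random graphs with $N$ vertices, concentration $c=o(N)$ and interaction radius $R$, when $q$ is allowed to grow with $N$. We assume that the connection profile is monotone with finite moments of all orders, and that $cR/N\ge N^{\sigma}$ and $cR^5\le N^{4-\sigma}$ for some $\sigma>0$.

For fixed $q$, the Central Limit Theorem was proved by Khorunzhiy. We find an explicit length $q_*$, of order $(cR^2/N)^{2/3}(\log N)^{1/3}$, such that the number of walks has a normal limit under some centering and scaling if and only if $\limsup q/q_*\le 1$. If $q/q_*\to\beta\in(1,\infty)$, the limit is a totally skewed stable law of index $2/\beta$. If $q/q_*\to\infty$, a power of the number of walks has a Fréchet limit.

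## 1. Introduction

Let $A$ be the adjacency matrix of a random graph on $N$ vertices. The variable
$$Y^{(q)}=\sum_{i,j=1}^N (A^q)_{ij} \tag{1.1}$$
counts its $q$-step walks. For the Erdős–Rényi ensemble and fixed $q$, the cumulants of (1.1) were computed by a diagram technique in [12]. In [13], Khorunzhiy extended this technique to graphs in which vertices $i$ and $j$ are joined with probability
$$\frac cN\,e^{-\psi^2((i-j)/R)} . \tag{1.2}$$
Theorem 6.1 of [13] states that, for each fixed $q$, the variable $Y^{(q)}$ satisfies the Central Limit Theorem as $N,c,R\to\infty$.

In the present paper we determine how long the walks can be for asymptotic normality to persist. We treat graphs whose average degree is at least a power of $N$ and whose radius is polynomially smaller than $(N^4/c)^{1/5}$. In this range, normality holds up to an explicit length $q_*$. Beyond $q_*$ it fails for every centering and scaling, and we identify the limit laws that replace it.

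The heuristic reason is as follows. On slowly varying vectors, $A$ acts like a constant plus a one-dimensional Schrödinger operator whose white noise potential comes from the fluctuations of the degrees. Long walks accumulate in the few regions where this potential is most favourable.

Transitions from normal to stable laws of this kind were found for sums of independent random exponentials by Ben Arous, Bogachev and Molchanov [1], and for the lattice parabolic Anderson model by Gärtner and Schnitzler [10]. The closest result is that of Kim, Kim and Yi [14] for the equation $\partial_tu=\partial_x^2u+\xi u$ with spatial white noise $\xi$. They show that the integral of $u$ over an interval of length $\exp(\alpha^3t^3/24)$ has a normal limit for $\alpha>2$ and an $\alpha$-stable limit for $\alpha<2$. Our constants agree with theirs after rescaling. On the graph side, the preprint [20] finds a localization transition at the upper spectral edge of randomly diluted band graphs at bandwidth $N^{3/5}$. This is the scale of our restriction on $R$ when $c/N$ is of order one.

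In [1, 10, 14] the random potential is part of the model. Here it has to be extracted from a sparse matrix. The spectrum must be controlled with an error tending to zero, although the norm of $A-\mathbb EA$ grows as a power of $N$. The approximation must also hold on the polynomially rare events that produce the stable law. We achieve this by a ground state transform. Our theorem also includes the critical case $q/q_*\to1$ and all lengths far from $q_*$. The proofs do not use the results of [13, 14, 20].

The paper is organized as follows. Section 2 contains the main results and Section 3 the preliminary estimates. In Section 4 we study an auxiliary Gaussian operator, and in Section 5 we compare it with $A$. The limit theorems are proved in Section 6.

## 2. Main results

Let $\varphi=e^{-\psi^2}$, where $\psi$ is a continuous even real function. We assume that $\varphi$ is non-increasing on $[0,\infty)$ and that $\int|x|^k\varphi(x)\,dx<\infty$ for all $k$. Put
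$$V_0=\int_{\mathbb R}\varphi(x)\,dx,\qquad U=\int_{\mathbb R}x^2\varphi(x)\,dx,\qquad p=c/N .$$
The vertex set is $\Lambda=\{1,\dots,N\}$. The matrix $A=(a_{ij})$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means (1.2). Thus (1.1) is the variable $Y^{(0,q)}$ of [13]. We consider the limit
$$N\to\infty,\qquad c=o(N),\qquad cR/N\ge N^{\sigma},\qquad cR^5\le N^{4-\sigma}, \tag{2.1}$$
with fixed $\sigma>0$, and we define
$$q_*=\frac12\left(V_0U\,\frac{c^2R^4}{N^2}\,\log\frac{N^4}{cR^5}\right)^{1/3}. \tag{2.2}$$
For $0<\alpha<2$, let $\mathcal S_\alpha$ be the totally skewed stable law with characteristic function
$$\exp\int_0^\infty\big(e^{itx}-1-itx\mathbf 1_{x\le1}\big)\,\alpha x^{-\alpha-1}dx.$$

**Theorem 2.1.** *Let $q=q(N)$ be positive integers. In the limit (2.1), there are constants $\mu_N$ and $b_N>0$ such that:*

*i) if $\limsup q/q_*\le1$, then*
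$$(Y^{(q)}-\mu_N)/b_N\xrightarrow{\mathcal L}\mathcal N(0,1);$$

*ii) if $q/q_*\to\beta_0\in(1,\infty)$, then*
$$(Y^{(q)}-\mu_N)/b_N\xrightarrow{\mathcal L}\mathcal S_{2/\beta_0};$$

*iii) if $q/q_*\to\infty$, then*
$$\mathbb P\big((Y^{(q)}/b_N)^{q_*/q}\le t\big)\to e^{-1/t^2},\qquad t>0 .$$

*If $\limsup q/q_*>1$, then no choice of $\mu_N$ and $b_N$ gives the limit $\mathcal N(0,1)$.*

The proof also gives the fluctuations of the largest eigenvalue $\lambda_1$ of $A$. For the continuous white noise operator, the corresponding Gumbel law is due to McKean [15]; see also [6].

**Theorem 2.2.** *In the limit (2.1), there are constants $s_N=(1+o(1))V_0cR/N$ such that*
$$\mathbb P\big(2q_*\log(\lambda_1/s_N)\le x\big)\to\exp(-e^{-x}),\qquad x\in\mathbb R .$$

*Remark 1.* For $1<\beta_0\le2$ the limit law is unbounded from below, while $Y^{(q)}\ge0$. Hence $\mu_N/b_N\to\infty$ and $Y^{(q)}/\mu_N\to1$ in probability. So between $q_*$ and $2q_*$ the number of walks is still concentrated, but it is no longer asymptotically normal.

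*Remark 2.* In general one cannot take $\mu_N=\mathbb EY^{(q)}$, so the cumulants of $Y^{(q)}$ cannot be used to reach the threshold. Suppose that $c^2R/N^2\le N^{-\sigma}$ and $q\ge N^{-\sigma/2}q_*$, and put $\delta_0=V_0cR/N$. Then $q\gg\delta_0^2\log N$. A given set of $\lceil2\delta_0\rceil+1$ consecutive vertices is a clique with probability $e^{-o(q)}$, so $\mathbb EY^{(q)}\ge(2\delta_0)^qe^{-o(q)}$. By Theorem 2.2, however, $Y^{(q)}\le N\lambda_1^q=\delta_0^qe^{o(q)}$ with probability tending to one.

*Remark 3.* We make no claim for bounded average degree, for radii excluded by (2.1), or for the weighted walks of [13].

## 3. Scales and preliminary estimates

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. We write $X\prec X'$, or $X=O_\prec(X')$, if for every $\gamma>0$ we have $|X|\le N^\gamma X'$ w.o.p. Such estimates are uniform in their indices, so polynomially many of them hold simultaneously. Positive constants independent of $N$ are denoted by $C$ and $c_0$, and $\|\cdot\|$ is the Euclidean or operator norm.

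### 3.1 Scales

Put $p_j=p\varphi(j/R)$ if $j\ne0$ and this number is at least $N^{-3}$, and $p_j=0$ otherwise. Using the $p_j$ as edge probabilities changes the graph with probability at most $1/N$, so we use them from now on. The range $\rho=\max\{j:p_j>0\}$ satisfies $\lfloor R\rfloor\le\rho\prec R$.

We extend the graph to a stationary random graph on $\mathbb Z$. From now on $A$ is its adjacency matrix, and
$$A=P+W,\qquad P_{ij}=p_{i-j}.$$
Restrictions to an interval $I$ are denoted by $A_I$, $W_I$, and so on. Vectors on $I$ are extended by zero. Define
$$\delta=\sum_jp_j,\qquad v=\sum_jp_j(1-p_j),\qquad D=\frac12\sum_jj^2p_j,$$
$$\ell=\Big(\frac{D^2}{2v}\Big)^{1/3},\qquad \varepsilon=\frac D{\ell^2}=\Big(\frac{2v}\ell\Big)^{1/2},\qquad M=\frac N\ell .$$
The effective operator has length unit $\ell$ and energy unit $\varepsilon$. We have $v\sim\delta\sim V_0pR$ and $D\sim UpR^3/2$. Hence (2.1) gives
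$$\frac\ell R\asymp(\delta R)^{1/3}\ge c_0N^{2\sigma/3},\qquad \frac\delta\varepsilon\asymp\frac{\ell^2}{R^2},\qquad M\ge c_0N^{\sigma/3},\qquad q_*\sim\frac\delta\varepsilon\,(3\log M)^{1/3}. \tag{3.1}$$

Let $\omega(k)=\sum_jp_j(1-\cos jk)$ for $|k|\le\pi$, and put
$$\mathcal Q(u)=\frac1\varepsilon\langle u,(\delta-P)u\rangle=\frac1\varepsilon\sum_{i<j}P_{ij}(u_i-u_j)^2=\frac1{2\pi\varepsilon}\int_{-\pi}^\pi\omega(k)|\hat u(k)|^2dk .$$
We have
$$c_0\delta\min(1,R^2k^2)\le\omega(k)\le(2-c_0)\delta,\qquad \omega(k)=Dk^2\big(1+O(R^2k^2)\big). \tag{3.2}$$
The two inequalities follow from $p_j\ge p\varphi(1)$ for $1\le|j|\le R$; for the upper one, use $(1+\cos x)+(1+\cos2x)\ge7/8$. Since $1-\cos jk\le j^2(1-\cos k)$, we also have $\mathcal Q(u)\le\ell^2\|\nabla u\|^2$, where $(\nabla u)_i=u_{i+1}-u_i$.

**Lemma 3.1.** *Let $w\ge R$. Suppose that $|y_i|\le\theta w/R$ for all $i$, and that $|\sum_{i\in J}y_i|\le\theta w$ for all intervals with $|J|\le w$. Then*
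$$|\langle y,u^2\rangle|\le C\theta\big(\|u\|^2+(w/\ell)^2\mathcal Q(u)\big).$$

*Proof.* Let $\bar u$ be the moving average of $u$ over $\lfloor R\rfloor$ sites. Plancherel's identity, (3.1) and (3.2) give
$$\|u-\bar u\|^2+R^2\|\nabla\bar u\|^2\le C(R/\ell)^2\mathcal Q(u).$$
Hence $|\langle y,u^2-\bar u^2\rangle|\le C\theta(w/\ell)\|u\|\mathcal Q(u)^{1/2}$. On an interval $J$ of length $\lfloor w\rfloor$, summation by parts gives
$$\Big|\sum_Jy_i\bar u_i^2\Big|\le\theta w\Big(\min_J\bar u^2+\sum_J|\nabla(\bar u^2)|\Big).$$
Summing over a partition of $\mathbb Z$ yields $|\langle y,\bar u^2\rangle|\le C\theta(\|u\|^2+w\|u\|\,\|\nabla\bar u\|)$. The lemma follows. $\Box$

### 3.2 The centered matrix

The next lemma is a band version of a standard moment estimate (cf. [8]). Write $\nu_j=\mathbb E(W^j\mathbf 1)_0$, so that $\nu_0=1$ and $\nu_1=0$.

**Lemma 3.2.** *For fixed $j\ge1$ we have $|\nu_j|\le C\delta^{j/2}$. For every deterministic finitely supported vector $b$,*
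$$\langle b,W^j\mathbf 1-\nu_j\mathbf 1\rangle\prec\delta^{j/2}\|b\| .$$

*Proof.* Expand the $2r$-th moment as a sum over $2r$-tuples of $j$-step paths. A tuple contributes only if each of its edges is traversed at least twice in total and each path shares an edge with another path. Its contribution is at most $4^r$ times the product of $|b|$ over the starting points and of $P_e$ over the distinct edges $e$.

Classify the tuples by the pattern of coincidences among their vertices. The number of patterns depends only on $j$ and $r$. The union of the paths has at most $rj$ edges, and each of its components contains the starting points $x_1,\dots,x_t$ of $t\ge2$ paths. Use $\prod_i|b_{x_i}|\le t^{-1}\sum_i|b_{x_i}|^t$, and sum over positions along a spanning tree rooted at $x_i$. Each tree edge gives a factor $\delta$, and the root gives $\sum_x|b_x|^t\le\|b\|^t$. The moment is therefore at most $C\delta^{rj}\|b\|^{2r}$, and Markov's inequality applies.

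A path contributing to $\nu_j$ has at most $j/2$ distinct edges, which gives the first bound. $\Box$

**Lemma 3.3.** *W.o.p., all vertices of $\Lambda$ have degree at most $2\delta$. Moreover, $\|W_\Lambda\|\prec\delta^{1/2}$ and*
$$\sup_u\ \frac1{\varepsilon\mathcal Q(u)}\Big|\sum_{i<j}W_{ij}(u_i-u_j)^2\Big|\prec\delta^{-1/2}, \tag{3.3}$$
*where the supremum is over nonzero vectors supported in $\Lambda$.*

*Proof.* The degree bound is Chernoff's inequality. For the rest we use the matrix Bernstein inequality [19]: if $X_e$ are independent centered symmetric $N\times N$ matrices with $\|X_e\|\le x$ and $\|\sum\mathbb EX_e^2\|\le s^2$, then
$$\mathbb P\Big(\Big\|\sum X_e\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2s^2+2xt/3}\Big).$$
For $W_\Lambda$ take $x=1$ and $s^2=\delta$.

For (3.3) we follow the sparsification argument of [17]. If $|i-j|\le\rho$, the Cauchy–Schwarz inequality and (3.2) give
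$$(u_i-u_j)^2\le\frac{\varepsilon\mathcal Q(u)}{2\pi}\int_{-\pi}^\pi\frac{\min(4,\rho^2k^2)}{\omega(k)}\,dk\le x\,\varepsilon\mathcal Q(u),\qquad x\prec\frac1\delta .$$
In coordinates on $\mathbb R^\Lambda$ that are orthonormal for $\varepsilon\mathcal Q$, the form $(u_i-u_j)^2$ is thus a matrix $B_e\ge0$ with $\|B_e\|\le x$, and $\sum P_eB_e$ is the identity. Apply the inequality to $X_e=W_eB_e$ with $s^2=x$. $\Box$

## 4. The Gaussian operator

Divide $\mathbb Z$ into cells $\mathcal C$ of length $m=\lfloor\ell N^{-\sigma/2}\rfloor$. Let $\gamma_{\mathcal C}$ be independent standard normal variables, and put
$$\xi_i=(\ell/m)^{1/2}\gamma_{\mathcal C}\quad(i\in\mathcal C),\qquad \tilde H=\varepsilon^{-1}(P-\delta)+\operatorname{diag}\xi .$$
Then $\langle u,\tilde Hu\rangle=\langle\xi,u^2\rangle-\mathcal Q(u)$. Let $E_I$ be the largest eigenvalue of $\tilde H_I$.

For the rest of the paper we fix a sequence $B=B_N$ with $(\log N)^{2/3}\ll B\le\log N$.

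**Lemma 4.1.** *Let $E\to\infty$ with $E\le\log N$. Uniformly over intervals with $\ell\le|I|\le N$,*
$$\frac12\min\Big\{1,\frac{|I|}\ell e^{-(8/3+o(1))E^{3/2}}\Big\}\le\mathbb P(E_I>E)\le\frac{|I|}\ell e^{-(8/3-o(1))E^{3/2}} . \tag{4.1}$$
*Moreover, w.o.p., all $u$ supported in $\Lambda$ satisfy*
$$|\langle\xi,u^2\rangle|\le\tfrac12\big(\mathcal Q(u)+B\|u\|^2\big). \tag{4.2}$$

*Proof.* We begin with the upper bound. Let $\chi_n(i)=\cos\frac\pi2(i/\ell-n)$ for $|i/\ell-n|<1$, and $\chi_n(i)=0$ otherwise. Then $\sum_n\chi_n^2=1$ and
$$\sum_n\mathcal Q(\chi_nu)-\mathcal Q(u)=\frac1{2\varepsilon}\sum_{i,j}P_{ij}u_iu_j\sum_n(\chi_n(i)-\chi_n(j))^2\le C\|u\|^2 .$$
So $E_I\le C+\max E_{I'}$, where $I'$ runs over $O(|I|/\ell)$ intervals of length at most $2\ell+1$. It suffices to treat one such interval.

If $E_{I'}>E$, then $\sup_{\mathcal U}\langle\xi,u^2\rangle>1$, where $\mathcal U$ is the set of vectors supported in $I'$ with $\mathcal Q(u)+E\|u\|^2\le1$. Apply Lemma 3.1 with $y=\xi\mathbf 1_{I'}$ and $w=\ell/\sqrt E$. Doob's inequality gives $\mathbb E\max_J|\sum_Jy_i|\le C\ell$, and (3.1) gives $R\,\mathbb E\max|y_i|\le C\ell$. So we can take $\theta$ with $\mathbb E\theta\le C\sqrt E$, and
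$$\mathbb E\sup_{\mathcal U}\langle\xi,u^2\rangle\le CE^{-1/2}\to0. \tag{4.3}$$

The variance of $\langle\xi,u^2\rangle$ is $\|u\|_*^4$, where
$$\|u\|_*=\Big(\frac\ell m\sum_{\mathcal C}\Big(\sum_{i\in\mathcal C}u_i^2\Big)^2\Big)^{1/4}$$
is a norm. For $u\in\mathcal U$ write $u=u^{(1)}+u^{(2)}$, where $u^{(1)}$ carries the frequencies $|k|\le1/(R\log N)$. By (3.2), $\|u^{(2)}\|\le C(R/\ell)\log N$. Hence $\|u^{(2)}\|_*\le(\ell/m)^{1/4}\|u^{(2)}\|$ is bounded by a negative power of $N$.

Let $F$ be the band-limited extension of $u^{(1)}$ to $\mathbb R$. Then $\|F\|_2\le\|u\|$ and $\ell^2\|F'\|_2^2\le(1+o(1))\mathcal Q(u)$. The Fourier transform of $F^4$ is supported in $(-2\pi,2\pi)$, so $\sum_iF(i)^4=\int F^4$. The sharp inequality $\int F^4\le3^{-1/2}\|F\|_2^3\|F'\|_2$ of Sz.-Nagy [18] now gives
$$\|u^{(1)}\|_*^4\le\ell\int F^4\le\frac{1+o(1)}{\sqrt3}\|u\|^3\mathcal Q(u)^{1/2}\le\Big(\frac3{16}+o(1)\Big)E^{-3/2}. \tag{4.4}$$
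By Borell's inequality [3], the supremum of a centered Gaussian process with variances at most $s^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$. With (4.3) and (4.4), this proves the upper bound in (4.1). The same proof applies to the potentials $\pm2\xi$, with $2/3$ in place of $8/3$. Taking $E=B$ gives (4.2).

For the lower bound, take $u_i=f(i\sqrt E/\ell)$ with $f$ smooth and compactly supported. Then
$$\mathcal Q(u)+E\|u\|^2\le(1+o(1))\,\ell\sqrt E\int(f^2+f'^2),\qquad\|u\|_*^4\sim\ell^2E^{-1/2}\int f^4 .$$
Thus $\langle u,\tilde Hu\rangle>E\|u\|^2$ with probability at least
$$\exp\Big(-(1+o(1))E^{3/2}\frac{(\int f^2+f'^2)^2}{2\int f^4}\Big).$$
The fraction tends to $8/3$ as $f$ approaches $1/\cosh x$. The interval $I$ contains at least $|I|/\ell$ translates of $u$ that meet disjoint sets of cells, and these give independent events. Lemma 4.1 is proved. $\Box$

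## 5. Comparison with the adjacency matrix

### 5.1 Ground state transform

We construct an approximate positive eigenvector of $A$ by the expansion used for the largest eigenvalue of mean-field matrices [9, 8]. Fix an integer $j_0$ with $\sigma(j_0-1)\ge20$. By Lemma 3.2 and the intermediate value theorem, the equation
$$\lambda=\delta\sum_{j=0}^{j_0}\nu_j\lambda^{-j}$$
has a solution $\lambda=\delta+O(1)$. Put
$$h=\sum_{j=0}^{j_0}\lambda^{-j}W^j\mathbf 1,\qquad g=h-\frac\lambda\delta\mathbf 1,\qquad H=\frac{A-\lambda}\varepsilon .$$
The vector $g$ is centered. For deterministic $b$, Lemma 3.2 gives
$$h_i-1\prec\delta^{-1/2},\qquad\langle b,g\rangle\prec\delta^{-1/2}\|b\|,\qquad\langle b,g-\lambda^{-1}W\mathbf 1\rangle\prec\delta^{-1}\|b\| . \tag{5.1}$$
Since $Wh=\lambda(h-\mathbf 1)+\lambda^{-j_0}W^{j_0+1}\mathbf 1$ and $Ph=\lambda\mathbf 1+Pg$, we have
$$\zeta_i:=h_i(Ah-\lambda h)_i=h_i(Pg)_i+O_\prec(N^{-10}). \tag{5.2}$$
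Below, $hu$ denotes the entrywise product.

**Lemma 5.1.** *One can couple $A$ and $\xi$ so that, w.o.p., all $u$ supported in $\Lambda$ satisfy*
$$\big|\langle hu,H(hu)\rangle-\langle u,\tilde Hu\rangle\big|\le N^{-\sigma/5}\big(\mathcal Q(u)+\|u\|^2\big).$$

*Proof.* Expanding the squares gives the identity
$$\varepsilon\langle hu,H(hu)\rangle=\langle\zeta,u^2\rangle-\sum_{i<j}a_{ij}h_ih_j(u_i-u_j)^2 .$$
By (3.3) and (5.1), the last sum is $(1+O_\prec(\delta^{-1/2}))\varepsilon\mathcal Q(u)$. It remains to apply Lemma 3.1 to $y=(\zeta/\varepsilon-\xi)\mathbf 1_\Lambda$ with $w=\ell$ and $\theta\prec N^{-\sigma/4}$.

Let $e_i$ be the coordinate vectors. Since $\|Pe_i\|^2\le p\delta$, we have $(Pg)_i\prec p^{1/2}$. Therefore $\zeta_i/\varepsilon\prec(\delta R)^{1/6}$. Also $\xi_i\prec N^{\sigma/4}$. By (3.1), $y_i\prec N^{-\sigma/4}\ell/R$, as required.

Since $\varepsilon\ell\asymp(\delta\ell)^{1/2}$, the other hypothesis of Lemma 3.1 reads
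$$\sum_{i\in J}(\zeta_i-\varepsilon\xi_i)\prec N^{-\sigma/4}(\delta\ell)^{1/2},\qquad J\subset\Lambda,\quad|J|\le\ell . \tag{5.3}$$
Substitute $h_i=\lambda/\delta+g_i$ in (5.2). We have $\|P\mathbf 1_J\|\le\delta\ell^{1/2}$ and $\|\delta^{-1}P\mathbf 1_J-\mathbf 1_J\|^2\le C\rho$. So (5.1) and Lemma 3.2 give
$$\frac\lambda\delta\sum_J(Pg)_i=\langle\mathbf 1_J,W\mathbf 1\rangle+O_\prec\big(\ell^{1/2}+(\delta\rho)^{1/2}\big). \tag{5.4}$$

To bound the quadratic term, cut $J$ into $O(\ell/\sqrt R)$ intervals $J'$ of length at most $\sqrt R$, and choose $i_0\in J'$. The sequence $(p_j)$ has total variation at most $4p$, so $\|P(e_i-e_{i_0})\|^2\le4p^2|i-i_0|$. Hence, by (5.1),
$$\sum_{J'}g_i(Pg)_i=(Pg)_{i_0}\langle\mathbf 1_{J'},g\rangle+\sum_{J'}g_i\langle P(e_i-e_{i_0}),g\rangle\prec(p/\delta)^{1/2}R^{1/4}+(p/\delta)R^{3/4}\prec R^{-1/4}.$$
Summing over $J'$, we get
$$\sum_Jg_i(Pg)_i\prec\ell R^{-3/4}\asymp\delta^{-1/3}R^{-1/12}(\delta\ell)^{1/2}. \tag{5.5}$$
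The errors in (5.4) and (5.5) are admissible in (5.3).

We now define the coupling. The variables $S_{\mathcal C}=\sum_{i\in\mathcal C}\sum_{j>i}W_{ij}$ are independent, with variance $mv/2$. By Sakhanenko's theorem [16], a sum $S$ of independent centered variables bounded by one, with variance $s^2$, can be coupled with a standard normal variable $\gamma$ so that
$$\mathbb P(|S-s\gamma|>x)\le(1+s)e^{-c_0x}.$$
Doing this independently in each cell, we obtain
$$2S_{\mathcal C}=(2vm)^{1/2}\gamma_{\mathcal C}+O_\prec(1)=\varepsilon\sum_{i\in\mathcal C}\xi_i+O_\prec(1).$$

The difference $\langle\mathbf 1_J,W\mathbf 1\rangle-2\sum_{i\in J}\sum_{j>i}W_{ij}$ involves only edges with exactly one end in $J$. By Bernstein's inequality it is $O_\prec((\delta\rho)^{1/2})$. The at most two incomplete cells in $J$ contribute $O_\prec((\delta m)^{1/2})$, both to the double sum and to $\varepsilon\sum_J\xi_i$. The complete cells give a total coupling error $O_\prec(N^{\sigma/2})$. All these errors are admissible, and (5.3) follows. Lemma 5.1 is proved. $\Box$

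Put $\theta_0=N^{-\sigma/5}$. Lemma 5.1 and (4.2) show that, w.o.p., all $u$ supported in $\Lambda$ satisfy
$$\langle hu,(B-H)hu\rangle=(1+O(\theta_0))\langle u,(B-\tilde H)u\rangle,\qquad\frac12\le\frac{\langle u,(B-\tilde H)u\rangle}{\mathcal Q(u)+B\|u\|^2}\le\frac32 . \tag{5.6}$$
In particular $H_\Lambda\le B$. Together with (3.2) and Lemma 3.3, this gives, w.o.p.,
$$\operatorname{spec}(A_I/\lambda)\subset[-1+c_0/2,\ 1+\varepsilon B/\lambda],\qquad I\subset\Lambda . \tag{5.7}$$

### 5.2 Walks in an interval

Define
$$\tau=\frac{q\varepsilon}\lambda,\qquad Z_I=\frac1\ell\langle\mathbf 1,(A_I/\lambda)^q\mathbf 1\rangle,\qquad\tilde Z_I=\frac1\ell\langle\mathbf 1,e^{\tau\tilde H_I}\mathbf 1\rangle .$$

**Lemma 5.2.** *Let $1\le\tau\le\log^3N$. W.o.p., for all intervals $I\subset\Lambda$ with $\ell\le|I|\le\ell N^{\sigma/6}$,*
$$Z_I=\big(1+O(N^{-\sigma/40})\big)\tilde Z_I,\qquad\frac1Be^{\tau E_I}\le\tilde Z_I\le\frac{|I|}\ell e^{\tau E_I}.$$

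*Proof.* Testing (5.6) on a tent function gives $-CB\le E_I\le B/2$. The top unit eigenvector $u$ of $\tilde H_I$ can be taken nonnegative, and (5.6) gives $\mathcal Q(u)\le CB$. For $k_1\le1/R$, (3.2) yields
$$1=\|u\|^2\le k_1\|u\|_1^2/\pi+C\mathcal Q(u)/(\ell k_1)^2 .$$
Taking $k_1$ to be a large multiple of $\sqrt B/\ell$, we get $\|u\|_1^2\ge\ell/B$. This proves the lower bound on $\tilde Z_I$. The upper bound is immediate.

Let $G=(B-H_I)^{-1}$ and $\tilde G=(B-\tilde H_I)^{-1}$. By (5.1) and (5.6), $\|G-\tilde G\|\le C\theta_0$, and the largest eigenvalue of $H_I$ is $E_I+O(\theta_0B)$. We use the identity
$$(z-H_I)^{-1}-(z-\tilde H_I)^{-1}=\frac{B-H_I}{z-H_I}\,(G-\tilde G)\,\frac{B-\tilde H_I}{z-\tilde H_I}$$
on the boundary of the half-strip $\{\operatorname{Re}z\le E_I+2/\tau,\ |\operatorname{Im}z|\le1/\tau\}$. There each fraction has norm at most $1+\tau|B-z|$. Integration against $e^{\tau z}$ gives
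$$\|e^{\tau H_I}-e^{\tau\tilde H_I}\|\le C\theta_0\tau B^2e^{\tau E_I}.$$

Finally, $\tau H_I=q(A_I/\lambda-1)$ and $q\ge c_0N^{4\sigma/3}$. Let $x$ belong to the interval (5.7). If $|x-1|\le q^{-3/4}$, then $x^q=(1+O(q^{-1/2}))e^{q(x-1)}$. Otherwise both $|x|^q$ and $e^{q(x-1)}$ are at most $\exp(-q^{1/4})$, which is negligible compared with $\theta_0e^{-C\tau B}$. Hence
$$|Z_I-\tilde Z_I|\le(|I|/\ell)\,\theta_0N^{o(1)}e^{\tau E_I}.$$
Since $1/5-1/6>1/40$, Lemma 5.2 is proved. $\Box$

## 6. Limit theorems for the number of walks

Until Subsection 6.5 we assume that $q\le q_*\log^2N$, so that $\tau\le\log^3N$.

### 6.1 Decomposition into blocks

Carne's estimate [5] gives
$$(A_\Lambda^s)_{ij}\le2\|A_\Lambda\|^s\exp\big(-|i-j|^2/(2s\rho^2)\big). \tag{6.1}$$
Indeed, $x^s$ is the average of the Chebyshev polynomials $T_{|k|}(x)$ over the position $k$ of a simple random walk at time $s$. The matrix $T_{|k|}(A_\Lambda/\|A_\Lambda\|)$ has norm at most one, and its $(i,j)$ entry vanishes if $|k|\rho<|i-j|$.

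Put $d=\lceil\ell+\rho\sqrt q\log^3N\rceil$, so that $\ell\le d\prec\ell$. By (5.7) and (6.1), w.o.p. the number of $q$-step walks visiting two vertices at distance at least $d$ is at most
$$2q^2N^3\lambda^qe^{\tau B}e^{-(\log N)^6/2}\le\lambda^qe^{-\log^5N}.$$

Given an integer $n\gg d$, cut $\Lambda$ into $K=\lfloor N/n\rfloor$ consecutive blocks $I_1,\dots,I_K$ of length $n$ and a final shorter block $I_0$. Write $Z_j=Z_{I_j}$. Let $J_j$ be the set of vertices of $\Lambda$ within distance $d$ of the right end of $I_j$. Let $\ell\lambda^qZ_j'$ be the number of walks in $J_j$ that visit both $I_j$ and its complement. Then, w.o.p.,
$$\frac{Y^{(q)}}{\ell\lambda^q}=\sum_{j=1}^KZ_j+Z_0+\sum_{j=1}^KZ_j'+O\big(e^{-\log^5N}\big). \tag{6.2}$$
The variables $Z_1,\dots,Z_K$ are i.i.d., and $Z_0$ is stochastically dominated by $Z_1$. The variables $Z_j'\le Z_{J_j}$ are mutually independent.

### 6.2 The tail of one block

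In this subsection and the next, we assume that $q/q_*\to\beta_0\in(0,\infty]$. Put
$$L=\log M,\qquad E_*=(3L/8)^{2/3},\qquad\beta=\tau/(3L)^{1/3}.$$
By (3.1), $\beta\sim q/q_*$. Also $e^{\tau xE_*/\beta}=M^{3x/4}$.

By Lemma 4.1 and monotonicity in $x$, there is a sequence $\eta\to0$ such that, for $0\le x\le2$ and $\ell\le|I|\le N$,
$$\frac12\min\Big\{1,\frac{|I|}\ell M^{-x^{3/2}-\eta}\Big\}\le\mathbb P(E_I>xE_*)\le\frac{|I|}\ell M^{-x^{3/2}+\eta}. \tag{6.3}$$
We enlarge $\eta$ so that $(2d+1)/\ell$, $B$ and $L$ are all at most $M^\eta$. Then we choose
$$\kappa=\sqrt\eta,\qquad n=\lceil\ell M^\kappa\rceil,$$
so that $K\sim M^{1-\kappa}$. Put $X_j=Z_j^{1/\beta}$ and $\tilde X=\tilde Z_{I_1}^{1/\beta}$. By Lemma 5.2, w.o.p.,
$$X_1=(1+o(1))\tilde X,\qquad M^{-C\eta}\le\tilde X\,M^{-3E_{I_1}/(4E_*)}\le M^{C\kappa}. \tag{6.4}$$

**Lemma 6.1.** *There is $T=T_N$, with $M^{3/4-C\eta}\le T\le M^{3/4+o(1)}$, such that*
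$$K\,\mathbb P(X_1>tT)\to t^{-2},\qquad t>0. \tag{6.5}$$
*For each fixed $r>2$ and all large $N$,*
$$K\,\mathbb P(X_1>tT)\le2t^{-r},\qquad0<t\le1. \tag{6.6}$$

*Proof.* The off-diagonal entries of $\tilde H$ are nonnegative. By the Trotter formula, $\tilde Z_{I_1}$ is a limit of positive combinations of exponentials of linear forms in $(\gamma_{\mathcal C})$. Hence $\log\tilde X$ is a convex function of this Gaussian vector.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [7] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Therefore
$$\Gamma(y)=\Phi^{-1}\big(\mathbb P(\log\tilde X\le y)\big)$$
is a concave function of $y$.

By (6.3) and (6.4), $\mathbb P(\tilde X>M^{3x/4})=M^{-x^{3/2}+o(1)}$ for $0<x<2$. Equivalently,
$$\Gamma(3xL/4)/\sqrt{2L}\to x^{3/4}.$$
When concave functions converge to a differentiable limit, their one-sided derivatives converge locally uniformly. So at $y=3xL/4$, locally uniformly in $x\in(0,2)$,
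$$-\frac d{dy}\log\mathbb P(\log\tilde X>y)=(1+o(1))\,\Gamma(y)\Gamma'(y)\to2\sqrt x . \tag{6.7}$$

Define $T$ by $K\,\mathbb P(\tilde X>T)=1$. The upper bound on $T$ follows from the preceding tail estimate. The lower bound follows from (6.4) and from (6.3) with $x=1-2\eta$.

Integrating (6.7) near $x=1$ gives (6.5) for $\tilde X$. Integrating it over $1/4\le x\le1+o(1)$ gives $K\,\mathbb P(\tilde X>tT)\le t^{-r}$ for $M^{-1/2}\le t\le1$. For smaller $t$ this bound is trivial, because $K\le M$. The first relation of (6.4) transfers both statements to $X_1$. $\Box$

We also need to control the walks that cross between blocks. Put $X_j'=(Z_j')^{1/\beta}$. By Lemma 5.2 and (6.3), for a suitable constant $C_1$,
$$\mathbb P\big(X_j'>M^{3x/4+C_1\eta}\big)\le2M^{-x^{3/2}+2\eta},\qquad0\le x\le1 .$$
Let $\bar X_j=\min(X_j',M^{3/4+C_1\eta})$. Since $KM^{-1+2\eta}\to0$, we have $\bar X_j=X_j'$ for all $j$ with probability tending to one. Summing over $O(L)$ values of $x$, we get, for bounded $r>0$,
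$$\sum_{j=1}^K\mathbb E\bar X_j^{\,r}\le M^{\Theta(r)-\kappa+C\eta},\qquad\Theta(r)=1+\max_{0\le x\le1}\Big(\frac{3rx}4-x^{3/2}\Big). \tag{6.8}$$
The maximum is attained at $x=\min(r^2/4,1)$. In particular, $\Theta(r)=3r/4$ for $r\ge2$.

### 6.3 Long walks

Put $\hat Z_j=Z_j/T^\beta$. By (6.5), $\hat Z_1\to0$ in probability, and hence $\hat Z_0\to0$ in probability. If $\beta_0<\infty$ and $\alpha=2/\beta_0$, then
$$K\,\mathbb P(\hat Z_1>t)\to t^{-\alpha},\qquad t>0. \tag{6.9}$$

*The case $1<\beta_0<\infty$.* Apply (6.6) with $2<r<2\beta_0$. It gives
$$\lim_{t\to0}\limsup_NK\,\mathbb E\big[\hat Z_1^2\mathbf 1_{\hat Z_1\le t}\big]=0 .$$
By the classical criterion for triangular arrays [11], this relation and (6.9) imply
$$\sum_{j=1}^K\hat Z_j-K\,\mathbb E\big[\hat Z_1\mathbf 1_{\hat Z_1\le1}\big]\xrightarrow{\mathcal L}\mathcal S_\alpha .$$
By (6.8), the variance of $\sum_j\bar X_j^\beta$ is at most $M^{3\beta/2-\kappa+C\eta}=o(T^{2\beta})$. After centering, the other terms of (6.2) are therefore negligible. This proves statement ii) of Theorem 2.1.

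*The case $0<\beta_0\le1$.* Now $\alpha\ge2$. For $0<t<1$, comparison with an independent copy gives
$$K\operatorname{Var}(\hat Z_1\wedge1)\ge\mathbb P(\hat Z_1\le t)\,K\,\mathbb E(\hat Z_1\wedge1-t)_+^2\to\int_t^12(s-t)s^{-\alpha}ds .$$
The integral diverges as $t\to0$, so the left-hand side tends to infinity. Choose $t_N\to\infty$ with $t_N^2=o(K\operatorname{Var}(\hat Z_1\wedge1))$, and put
$$b^2=K\operatorname{Var}(\hat Z_1\wedge t_N)\ge K\operatorname{Var}(\hat Z_1\wedge1).$$
By (6.9), with probability tending to one no $\hat Z_j$ exceeds $t_N$. Since $t_N=o(b)$, Lindeberg's theorem shows that $\sum_j\hat Z_j$, centered and divided by $b$, converges to $\mathcal N(0,1)$.

To discard the crossing walks, let $x=\min(\beta^2,1)$ and $z=M^{\beta(3x/4-C_2\eta)}$, with $C_2$ a large constant. Then $z\le T^\beta$. By (6.3) and (6.4),
$$\mathbb P(Z_1\ge z)\ge\tfrac13M^{\kappa-x^{3/2}-\eta},\qquad\mathbb P(Z_1\le z/2)\to1 .$$
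Consequently
$$b^2T^{2\beta}\ge K\,\mathbb P(Z_1\ge z)\,\mathbb P(Z_1\le z/2)\,z^2/4\ge M^{\Theta(2\beta)-C\eta}.$$
By (6.8), the variance of $\sum_j\bar X_j^\beta$ is $o(b^2T^{2\beta})$. So (6.2) has a normal limit after centering and scaling.

*The case $\beta_0=\infty$.* By (6.5),
$$\mathbb P\Big(\max_{1\le j\le K}X_j\le tT\Big)\to e^{-1/t^2}.$$
By (6.5) and (6.6) with $r=3$, the sum $\sum_j(X_j/T)^4$ is tight. By (6.8) with $r=4$, the sum $\sum_j(X_j'/T)^4$ tends to zero in probability, and so does $X_0/T$.

Apply the inequalities $\|x\|_\infty\le\|x\|_\beta\le\|x\|_\infty^{1-4/\beta}\|x\|_4^{4/\beta}$ to the vector formed by the $\beta$-th roots of the terms of (6.2), divided by $T$. With $b_N=\ell\lambda^qT^\beta$, we obtain
$$(Y^{(q)}/b_N)^{1/\beta}-\max_{1\le j\le K}X_j/T\to0$$
in probability. Since $\beta\sim q/q_*$, this proves statement iii) for $q\le q_*\log^2N$.

### 6.4 Short walks

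Suppose now that $q=o(q_*)$. Then $\tau=o((\log N)^{1/3})$, and we can choose $B$ in Section 4 so that $\tau B=o(\log N)$. By (5.7), $\|A_\Lambda/\lambda\|^s\prec1$ for $s\le2q$.

**Lemma 6.2.** *If $q=o(q_*)$, then $\|(A_\Lambda/\lambda)^s\mathbf 1\|_\infty\prec1$ uniformly in $0\le s\le q$.*

*Proof.* For $s\le2j_0$ the degree bound suffices. Let $s>2j_0$ and $i\in\Lambda$. Let $J$ be the set of vertices of $\Lambda$ within distance $\rho\sqrt s\log N$ of $i$, and put $F_t=(A_\Lambda/\lambda)^t\mathbf 1_J$. By (6.1), it is enough to show that $F_s(i)\prec1$.

Put $w=R\sqrt s$, so that $R\le w\prec\ell$. Let $s/2\le t\le s$. Then $\|F_t\|^2\prec w$. On the interval (5.7) we have $(1-x)x^{2t}\le C/t$, and therefore
$$\langle F_t,(B-H)F_t\rangle\prec w+\frac{\lambda w}{\varepsilon s}\prec\frac{\ell^2}w .$$
By (5.6), the vector $u=F_t/h$ satisfies $\mathcal Q(u)\prec\ell^2/w$. Lemma 3.1, with $y=Pe_j/\delta$ and $\theta=C/w$, gives $(Pu^2)_j\prec\delta$ for every $j\in\Lambda$. By the Cauchy–Schwarz inequality, $\|P_\Lambda F_t\|_\infty\prec\delta$.

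With all matrices restricted to $\Lambda$, we have
$$F_s=(W/\lambda)^{j_0}F_{s-j_0}+\sum_{j=0}^{j_0-1}(W/\lambda)^j(P/\lambda)F_{s-1-j}.$$
The first term has Euclidean norm $O_\prec(\delta^{-j_0/2}\sqrt N)$. The remaining terms have entries $O_\prec(1)$, because the absolute row sums of $W_\Lambda$ are at most $3\delta$ w.o.p. $\Box$

Take $n=\lceil\ell M^{1/2}\rceil$ in (6.2). Let $z$ be one of the variables $\ell Z_j$ or $\ell Z_j'$, let $I$ be the interval that carries it, and put $\bar z=z\wedge N^2$. By Lemma 6.2, $\bar z=z$ w.o.p.

*Upper bound on the moments.* For a possible edge $e$, let $\Delta_e\ge0$ be the increase of $\bar z$ when $a_e$ is changed from $0$ to $1$. On the event $a_e=1$, marking a passage through $e$ and using Lemma 6.2 gives $\Delta_e\prec q/\delta$. The variable $\Delta_e$ is independent of $a_e$, and $P_e\ge N^{-3}$. So this bound holds without conditioning. For the same reason, w.o.p. $z$ stays below $N^2$ after any one possible edge is added. As $\Delta_e\le N^2$, we also get $\mathbb E\Delta_e^4\prec(q/\delta)^4$.

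Expose the edges one at a time. The martingale differences of $\bar z$ are $d_e=W_e\,\mathbb E[\Delta_e\mid\mathcal F_{e-}]$. Burkholder's inequality [4] states that
$$\mathbb E\Big(\sum d_e\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E[d_e^2\mid\mathcal F_{e-}]\Big)^2+C\sum\mathbb Ed_e^4 .$$
Since $\sum_{e\subset I}P_e\le|I|\delta$, it gives
$$\mathbb E(\bar z-\mathbb E\bar z)^4\prec(q^2|I|/\delta)^2 . \tag{6.10}$$

*Lower bound on the variance.* Let $z=\ell Z_1$ and $I=I_1$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\bar z\ge\frac1{n\delta}\Big(\sum_{e\subset I}\operatorname{Cov}(\bar z,a_e)\Big)^2=\frac1{n\delta}\Big(\mathbb E\sum_{e\subset I}P_e(1-a_e)\Delta_e\Big)^2 . \tag{6.11}$$
Put $f_s=(A_I/\lambda)^s\mathbf 1$. We count only the walks that use the added edge once, and we use $P_{ij}(1-a_{ij})\ge(1-p)a_{ij}-W_{ij}$. This gives, w.o.p.,
$$\sum_{e\subset I}P_e(1-a_e)\Delta_e\ge\frac1\lambda\sum_{s=0}^{q-1}\big\langle f_s,((1-p)A_I-W_I)f_{q-1-s}\big\rangle=q\big((1-p)z+O_\prec(n\delta^{-1/2})\big).$$

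To bound $z$ from below, let $u$ be a tent function of height one on $I$, and put $F=hu$. W.o.p., $0\le F\le2$ and $\|F\|^2\ge c_0n$. Also $\mathcal Q(u)\le\|u\|^2$, so (5.6) gives $\langle F,A_IF\rangle\ge(\lambda-3\varepsilon B)\|F\|^2$. The Blakley–Roy inequality [2] states that $\langle x,S^qx\rangle\ge\langle x,Sx\rangle^q$ for a symmetric nonnegative matrix $S$ and a nonnegative unit vector $x$. Therefore, w.o.p.,
$$z\ge c_0ne^{-4\tau B}=nN^{-o(1)}.$$
The sum under the expectation in (6.11) is always nonnegative, so
$$\operatorname{Var}\bar z\ge N^{-o(1)}q^2n/\delta . \tag{6.12}$$

By (6.10) and (6.12), the fourth-moment Lyapunov ratio of the $K$ truncated main terms is at most $N^{o(1)}/K$, which tends to zero. Their sum has variance at least $N^{-o(1)}q^2Kn/\delta$. The truncated crossing terms and the final block have variance at most $N^{o(1)}q^2(Kd+n)/\delta$, which is negligible in comparison. Thus (6.2) has a normal limit after centering and scaling when $q=o(q_*)$.

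### 6.5 Proof of Theorems 2.1 and 2.2

The matrix $A_\Lambda$ has a nonnegative unit eigenvector for $\lambda_1$, and its entries are at most one. Hence $\lambda_1^q\le Y^{(q)}\le N\lambda_1^q$ for all $q$. Put $q_1=\lfloor q_*\log^2N\rfloor$. Uniformly in $q\ge q_1$,
$$(Y^{(q)})^{q_*/q}=(1+o(1))\lambda_1^{q_*}. \tag{6.13}$$
Apply the last case of Subsection 6.3 with $q=q_1$, and put $s_N=(\ell\lambda^{q_1}T^\beta)^{1/q_1}=(1+o(1))\delta$. We obtain
$$\mathbb P\big((\lambda_1/s_N)^{q_*}\le t\big)\to e^{-1/t^2},$$
which is Theorem 2.2. By (6.13), statement iii) of Theorem 2.1 now follows for all $q\ge q_1$, with $b_N=s_N^q$.

Suppose that $\limsup q/q_*\le1$. Every subsequence has a further subsequence along which $q/q_*$ converges. Along it, $Y^{(q)}$ has a normal limit by Subsection 6.3 or 6.4. By the convergence of types theorem, we may always center at the median of $Y^{(q)}$ and scale by a fixed multiple of its interquartile range. This proves i) along the whole sequence.

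Finally, suppose that $\limsup q/q_*>1$, and pass to a subsequence with $q/q_*\to\beta_0\in(1,\infty]$. If $\beta_0<\infty$, a normal limit is excluded by ii) and the convergence of types theorem. If $\beta_0=\infty$, a normal limit for the nonnegative variable $Y^{(q)}$ would force $\mu_N/b_N\to\infty$. Then $Y^{(q)}/\mu_N\to1$ in probability, which contradicts iii). Theorems 2.1 and 2.2 are proved. $\Box$
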